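# Fuzzy logic, probability and the substitution rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic $FP$ of Hájek, Godo and Esteva reasons about probability by adding four axiom schemes to a propositional fuzzy logic. We show that one admissible rule, substitution in a theorem already proved, makes the probabilistic part of every proof short. With this rule, and with repeated subformulas counted once, a polynomial-time algorithm derives every valid formula from tautologies of the underlying fuzzy logic. This holds for Rational Pavelka's Logic with any finitely many further connectives, provided they are all Lipschitz or they define $\Delta$. It therefore covers independence and conditional probability, and it carries over to belief functions by way of S5. As a consequence, $FP$ with substitution has polynomial-size proofs of all its theorems if and only if the classical Extended Frege system does. Without the rule some formulas need exponentially many lines, even if all tautologies and finitely many further valid schemes are granted.

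## 1 Introduction

In [Hájek, Godo and Esteva, 1995] the probability of a crisp formula $\varphi$ is taken as the truth value of a fuzzy atom $f_\varphi$. Four axiom schemes then turn a propositional fuzzy logic into a complete logic of probability, called $FP$. The method was later applied to conditional probability [Godo, Esteva and Hájek, 2000] and to belief functions [Godo, Hájek and Esteva, 2003]. Its attraction is that probabilistic inference becomes propositional inference. The aim of this paper is to find out whether this reduction can be efficient.

We first explain the question and our answers informally.

### Completeness and the length of proofs

The usual completeness proofs, for $FP$ and for the two-valued logic of [Fagin, Halpern and Megiddo, 1990], involve the probabilities of all $2^n$ valuations of $n$ variables. More recent work gives a hypersequent calculus [Baldi, Cintula and Noguera, 2020] and a translation into Łukasiewicz logic through a formula defining the polytope of coherent assessments [Flaminio and Ugolini, 2023]. These results do not provide polynomial bounds on proofs.

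On the semantic side, a satisfiable formula has a model with few valuations, and satisfiability in $FP$ is in NP [Hájek and Tulipani, 2001]. But the small model is extracted from a probability defined on *all* events. A short proof can only use the axioms for the few events that it mentions.

### Can probabilistic reasoning be reduced efficiently to propositional reasoning?

It can, if we may substitute crisp formulas for the variables of a theorem. This rule gives no new theorems. Our main result, Theorem 3.5, is a polynomial-time algorithm which uses it to derive any valid formula from the four schemes and from tautologies of the underlying fuzzy logic. Subformulas are shared, and the connectives are assumed to be Lipschitz or to define the crisp test $\Delta$. No linearity is assumed. We know of no earlier result of this kind for a logic of probability.

For $FP$ itself, the tautologies can be reduced in turn to classical ones. Thus $FP$ with substitution is polynomially bounded exactly when Extended Frege is (Theorem 4.2).

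### Could further axioms replace the rule?

Finitely many schemes cannot. A form of Bonferroni's inequality has short proofs with substitution, but needs $\Omega(1.5^n)$ lines without it, whatever connectives and finitely many valid schemes we add (Theorem 5.3). An exponential gap also arises when a single probability bound is derived from bounds and independence statements (Theorem 6.1).

### Where the ideas come from

The main proof combines the method of conditional expectations, the decomposition of a vector due to [Frank and Tardos, 1987], and the ellipsoid method. Running the ellipsoid method in order to collect a small support is an idea of [Papadimitriou and Roughgarden, 2008], combined with conditional expectations in [Jiang and Leyton-Brown, 2015]. Here the work has to be done inside a calculus, on unknown real numbers, and possibly with continuous connectives only.

The lower bounds are applications of known arguments on extended formulations [Yannakakis, 1991; Fiorini *et al.*, 2015; Kaibel and Weltge, 2015]. The closest results in proof complexity concern modal logics. They are the lower bounds of [Hrubeš, 2007] and the speed-ups by substitution of [Jeřábek, 2009].

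Section 2 fixes the calculi and some tools. Section 3 proves the reduction, and Section 4 compares $FP$ with classical logic. Section 5 shows that the rule is needed. Section 6 treats independence and belief functions, and Section 7 lists open problems.

## 2 The calculi

**2.1 Formulas.** *Crisp formulas* are built from variables by $\neg$ and $\to$, the other connectives being abbreviations. The formulas $true$ and $false$ are written with a variable reserved for this purpose. Each crisp formula $\varphi$ gives an *atom* $f_\varphi$.

Formulas of Rational Pavelka's Logic $RPL$ are built from atoms and constants $\bar r$, for rational $r\in[0,1]$, by connectives with truth functions $\neg u=1-u$ and $u\to v=\min(1,1-u+v)$. We use the definable connectives $\wedge$ (minimum), $\vee$ (maximum), $\leftrightarrow$, and
$$u\,\&\,v=\max(0,u+v-1),\qquad u\oplus v=\min(1,u+v).$$
We put $\mathrm{clip}(a)=\max(0,\min(1,a))$. "True" always means "having value 1".

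A *language* $L$ is $RPL$ together with finitely many further connectives, each with a truth function on $[0,1]$. It is *regular* if all its truth functions are Lipschitz, or if it defines $\Delta$, where $\Delta1=1$ and $\Delta u=0$ for $u<1$. Thus $RPL$ is regular, and so is its extension $RPL^+$ by the product $\otimes$. Adding the product implication, which expresses conditional probability, makes $\Delta$ definable.

An *$L$-tautology* is a formula true under every evaluation of its atoms in $[0,1]$. A formula is *valid* if it is true under the evaluation $f_\varphi\mapsto P(\varphi)$ for every probability $P$.

**2.2 Proofs.** The calculus $FP$ has modus ponens, the Łukasiewicz and bookkeeping axioms of $RPL$, and:

(FP1) $f_\varphi$, for $\varphi$ an axiom of classical logic;

(FP2) $f_{\varphi\to\psi}\to(f_\varphi\to f_\psi)$;

(FP3) $f_{\neg\varphi}\leftrightarrow\neg f_\varphi$;

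(FP4) $f_{\varphi\vee\psi}\leftrightarrow((f_\varphi\to f_{\varphi\wedge\psi})\to f_\psi)$.

We omit degrees, since a graded formula $(\Phi,r)$ amounts to $\bar r\to\Phi$.

The calculus $FP(L)$ has in addition all $L$-tautologies as axioms. If $\Delta$ is definable, it also has the usual rule "from $\Theta$ infer $\Delta\Theta$". So $FP(L)$ measures only the probabilistic part of a proof. The calculi $FP^s$ and $FP^s(L)$ have one more rule:

(Sub) from $\Theta$ infer the result of substituting crisp formulas for variables in all atoms of $\Theta$.

The axioms and the other rules are closed under substitution, so (Sub) is admissible. In derivations from a theory it is applied only to lines which do not depend on the theory.

The *size* of a formula is the number of its distinct subformulas, crisp ones included, plus the binary length of its constants. The size of a proof is the sum of the sizes of its lines. The classical Hilbert calculus with this measure is polynomially equivalent to Extended Frege [Cook and Reckhow, 1979; Jeřábek, 2004], and we call it $EF$. *Short* means of polynomial size. A calculus is *polynomially bounded* if all its theorems have short proofs.

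**2.3 Elementary steps.** Every truth-preserving $RPL$-inference with finitely many premises is derivable in $RPL$, and every valid $RPL$-formula is provable in $FP$ [Hájek, 1998, Sections 3.3 and 8.4]. Hence an instance of a *fixed* inference or valid formula of this kind costs a bounded number of lines. We call it an *elementary step*. For derivations by modus ponens, elementary steps give the following tools.

- *Replacement* of provably equivalent formulas, at one step per subformula.
- *Carrying a disjunct* $G$ through a derivation, since $G\vee A$ and $G\vee(A\to B)$ give $G\vee B$. This yields proof by cases, at the cost of a constant factor in the number of lines.
- *Deduction.* Put $H^{[0]}=H$ and $H^{[d+1]}=H^{[d]}\&H^{[d]}$, so that $H^{[d]}$ has value $\max(0,1-2^d(1-H))$. A derivation of $\Theta$ from $H$ in $d$ lines gives a derivation of $H^{[d]}\to\Theta$ in $O(d^2)$ lines.

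**2.4 Lemma.** The following hold for all $d$ exceeding a fixed polynomial in the size of the data.

(1) If $\Gamma,\Theta$ are $RPL$-formulas and each evaluation making $\Gamma$ true makes $\Theta$ true, then $\Gamma^{[d]}\to\Theta$ is a tautology.

(2) If this is assumed only for evaluations given by probabilities, then $\Gamma^{[d]}\to\Theta$ is valid.

(3) Let $R\subseteq[0,1]^k$ be defined by integer linear inequalities, and let $w(x)\ge0$ be their largest violation at $x\in[0,1]^k$. If $R$ is empty, then $w\ge2^{-d}$. Otherwise $\mathrm{dist}_\infty(x,R)\le2^dw(x)$.

*Proof.* (1) Cover the cube by the polytopes obtained by choosing a linear branch for each implication. Their vertices have polynomial binary length, so at a vertex $1-\Gamma$ is either $0$ or at least $2^{-d}$. Hence $1-\Theta\le2^d(1-\Gamma)$ at the vertices, and by linearity everywhere.

(2) The evaluations given by probabilities form a polytope with 0/1 vertices. It is defined by inequalities each of polynomial binary length. Use it in place of the cube.

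(3) Cover the cube by polytopes on which $w$ is affine. At a vertex, $w$ is $0$ or at least $2^{-d}$. Both claims follow, since the distance to a nonempty $R$ is convex and at most 1. □

**2.5 Codes.** To calculate outside $[0,1]$ we use a variant of the good sequences of MV-algebra theory [Cignoli, D'Ottaviano and Mundici, 2000]. The *code* of a real number $a$ is the sequence $a_i=\mathrm{clip}(a-i)$, $i\in\mathbb Z$. For $u\in[0,1]$ we have
$$(a+u)_i=(a_i\oplus u)\,\&\,a_{i-1},\qquad(2a)_{2i}=a_i\oplus a_i,\qquad(2a)_{2i+1}=a_i\,\&\,a_i.$$
Adding an integer shifts the code, and $a-u=a+\neg u-1$.

**2.6 Lemma.** Given formulas $u_1,\dots,u_N$ and integers $c_1,\dots,c_N$ in binary, one can construct in polynomial time a formula $\langle c\cdot u\rangle$ with value $\mathrm{clip}(1+c\cdot u)$. It is built from the $u_j$ in $RPL$, and it is true iff $c\cdot u\ge0$. The signs and digits of the $c_j$ may be supplied by formulas with values in $\{0,1\}$.

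*Proof.* Write $c_j=\sum_tc_{jt}2^t$ with $c_{jt}\in\{-1,0,1\}$. Compute on codes by Horner's rule, $a\mapsto2a+\sum_jc_{jt}u_j$. A digit given by a formula selects its summand through $\wedge$.

After each round truncate $a$ to $[-N,N]$, so that only $2N$ entries are needed. Once $|a|\ge N$, every later value has the same sign and modulus at least $N$. So the result is the truncation of $c\cdot u$. Take its entry of index $-1$. □

## 3 Reducing probability to fuzzy logic

Fix a regular language $L$ and an $L$-formula $\Phi$. Let its atoms be $f_{\varphi_1},\dots,f_{\varphi_k}$ and its variables $p_1,\dots,p_n$. Put
$$x=(1,f_{\varphi_1},\dots,f_{\varphi_k}),\qquad v(b)=(1,\varphi_1(b),\dots,\varphi_k(b))\quad\text{for }b\in\{0,1\}^n.$$
Then $\Phi$ is valid iff it is true whenever $x$ lies in the convex hull of the $v(b)$.

An *outer step* is an inference which preserves truth under all evaluations of atoms. If $\Delta$ is definable, it costs one tautology $\Delta\Gamma\to\Theta$, where $\Gamma$ is the conjunction of the premises. In the Lipschitz case, all our outer steps will be $RPL$-inferences in which $\Phi$ is treated as one more atom. By Lemma 2.4(1), each then costs one tautology and polynomially many lines.

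**3.1 Parameters.** We need lines which speak about all bit strings at once. Let $s=(s_1,\dots,s_m)$ be fresh variables, used only in the atoms $f_{s_i}$. Writing $3u$ for $u\oplus u\oplus u$, define the *guard*
$$G(s)=\bigvee_i(3f_{s_i}\wedge3\neg f_{s_i}).$$
Let $\hat s_i$ be a formula with value $\mathrm{clip}(3\cdot f_{s_i}-1)$. The guard is true iff some $f_{s_i}$ lies in $[1/3,2/3]$. If it is not true, every $\hat s_i$ is 0 or 1. For a formula $\Theta(s)$ with places for bits, we use the abbreviation
$$\forall s\,\Theta(s)\quad\text{for}\quad G(s)\vee\Theta(\hat s).$$
It has two properties.

(P1) Suppose that, for each bit string $s$, the formula $\Theta(s)$ follows from $\Gamma_1(s),\dots,\Gamma_l(s)$ by an outer step. Then $\forall s\,\Theta$ follows from the $\forall s\,\Gamma_j$ by one outer step. A premise may have only some of the parameters, or none.

(P2) From $\forall s,t\ \Theta(s,t)$ we obtain $\forall s\,\Theta(s,0)$ and $\forall s\,\Theta(s,1)$.

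For (P1), distinguish whether the guard is true. For (P2), substitute $false$ or $true$ for $t$, and use the theorems $\neg f_{false}$ and $f_{true}$.

Since subformulas are shared, any polynomial-time function of the parameters is computed by short formulas. We write $[\dots]$ for the formula computing the truth value of a condition on parameters.

The first lemma lets us take the expectation of an inequality whose coefficients depend on parameters.

**3.2 Lemma.** Let $c(s)\in\mathbb Z^{k+1}$ be computed by Boolean circuits, and let $\Psi(s)$ not contain the parameters $b$. One can construct in polynomial time a derivation in $FP^s(L)$
$$\text{from}\quad\forall s,b\ \big(\Psi(s)\vee[c(s)\cdot v(b)\ge0]\big)\qquad\text{to}\qquad\forall s\ \big(\Psi(s)\vee\langle c(s)\cdot x\rangle\big).$$

*Proof.* Let $z$ be a fresh variable, and put
$$x(z)=(f_z,f_{z\wedge\varphi_1},\dots,f_{z\wedge\varphi_k}),$$
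$$D_i(z,b)=\sum_{h\le i}\big((b_h\wedge f_{z\wedge\neg p_h})+(\neg b_h\wedge f_{z\wedge p_h})\big).$$
Thus $D_i$ charges the event $z$ for disagreeing with $b_1,\dots,b_i$.

For the subformulas of the $\varphi_j$, the following facts, written as in Lemma 2.6, are elementary steps:
$$f_{z\wedge\psi}+f_{z\wedge\neg\psi}=f_z,$$
$$\max(f_{z\wedge\neg\psi},f_{z\wedge\chi})\le f_{z\wedge(\psi\to\chi)}\le f_{z\wedge\neg\psi}+f_{z\wedge\chi}.$$
Take any evaluation satisfying them and any bit string $b$, and consider the error $|f_{z\wedge\psi}-\psi(b)f_z|$. For a variable it is at most $D_n$. Negation leaves it unchanged. For an implication it is at most the sum of the errors of the two parts. So it is at most $2^mD_n$, where $m$ is the size of $\Phi$.

Choose an integer $K$ of polynomial binary length with $K\ge2^m\|c(s)\|_1$ for all $s$. Then
$$c\cdot x(z)+KD_n(z,b)\ \ge\ (c\cdot v(b))\,f_z.$$
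Define
$$J_i:=\forall s,b_1,\dots,b_i\ \big(\Psi(s)\vee\langle c(s)\cdot x(z)+KD_i(z,b)\rangle\big).$$
By (P1), the premise and the facts above give $J_n$.

To pass from $J_i$ to $J_{i-1}$, take two instances of $J_i$. In the first put $b_i=1$ and substitute $z\wedge p_i$ for $z$. In the second put $b_i=0$ and substitute $z\wedge\neg p_i$ for $z$. In both, $\Psi$ is unchanged and the last summand of $D_i$ is provably zero. Elementary steps give
$$f_{z\wedge p_i}+f_{z\wedge\neg p_i}=f_z,\qquad f_{(z\wedge p_i)\wedge\psi}+f_{(z\wedge\neg p_i)\wedge\psi}=f_{z\wedge\psi}.$$
So the linear expressions in the two instances add up to the one in $J_{i-1}$, and (P1) gives $J_{i-1}$.

Finally, substitute $true$ for $z$ in $J_0$ and use the provable equations $x(true)=x$. □

It remains to choose the inequalities. We describe this choice as a game in which every recorded condition on $x$ is closed. This is what makes it suitable for continuous connectives.

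**3.3 Definition.** A position of the *membership game* consists of a polyhedron $R$, given by a list of inequalities, and a set $V\subseteq\{1\}\times\{0,1\}^k$. Initially $R=\{1\}\times[0,1]^k$ and $V=\emptyset$. In each round Prover names $c\in\mathbb Z^{k+1}$ and one of two moves.

- *Split.* Opponent adds either $c\cdot x\ge0$ or $-c\cdot x\ge0$ to the list.
- *Challenge.* Opponent either *accepts*, adding $c\cdot x\ge0$ to the list, or adds to $V$ a vector $v$ with $c\cdot v<0$.

Prover wins when $R\subseteq\mathrm{conv}\,V$.

We use two published algorithms.

(A) Given $\alpha\in\mathbb Q^h$ and a rational $0<\varepsilon<1$, one can find in polynomial time $u\in\mathbb Z^h$ and an integer $q$ with $1\le q\le2^{h^2}\varepsilon^{-h}$ and $\|q\alpha-u\|_\infty\le\varepsilon$ [Lenstra, Lenstra and Lovász, 1982, (1.39)].

(B) Suppose that a polyhedron in $\mathbb R^h$ is defined by inequalities of binary length at most $\ell$. Suppose that an oracle, given a rational point, confirms membership or returns one of these inequalities violated by the point. Then the ellipsoid method decides emptiness in time polynomial in $h$ and $\ell$ [Grötschel, Lovász and Schrijver, 1988, (6.4.1)].

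**3.4 Lemma.** Prover has a strategy, computable in time polynomial in $k$, which wins in polynomially many rounds.

*Proof.* Put $h=k+1$, $N=h!$, $\varepsilon=1/(4hN)$ and $Q=2^{h^2}\varepsilon^{-h}$.

(1) *Splits.* Following Frank and Tardos, Prover constructs vectors $y^1=x,y^2,\dots,y^{h+1}$ of integer linear forms in $x$. The vector $y^j$ has $h-j+1$ *active* coordinates, and its other coordinates are the zero form.

At stage $j$, Prover compares the forms $\pm y^j_l$, for active $l$, by splits. This yields an active index $i$ and a form $\lambda_j=\pm y^j_i$ such that $\lambda_j=\|y^j\|_\infty$ on $R$. By binary search, again with splits, Prover finds a rational $\alpha\in[-1,1]^h$ such that
$$\|y^j-\lambda_j\alpha\|_\infty\le(\varepsilon/Q)\lambda_j\quad\text{on }R.$$
Here we take $\alpha_i=\pm1$, with the sign of $\lambda_j=\pm y^j_i$, and $\alpha_l=0$ for inactive $l$. Let $q_j$ and $u^j$ be given by (A), and put
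$$y^{j+1}=q_jy^j-\lambda_ju^j.$$
Whenever $\alpha_l$ is an integer, $u^j_l=q_j\alpha_l$. So coordinate $i$ becomes zero and the inactive coordinates stay zero. In particular $y^{h+1}=0$. Each stage multiplies the coefficients by at most $O(Q)$, so they have polynomial binary length.

On $R$ we have $\|y^{j+1}\|_\infty\le2\varepsilon\lambda_j$. Hence, for every real vector $c$ with $\|c\|_\infty\le N$ and $c\cdot u^1=\dots=c\cdot u^{j-1}=0$,
$$q_1\cdots q_j\,(c\cdot x)=\lambda_j\,(c\cdot u^j)+c\cdot y^{j+1},\qquad|c\cdot y^{j+1}|\le\lambda_j/2\quad\text{on }R.\tag{$*$}$$

(2) *Challenges.* Put $V^*=\{c:c\cdot v\ge0\text{ for all }v\in V\}$ and
$$C_j=\{c:\|c\|_\infty\le N,\ \ c\cdot u^1=\dots=c\cdot u^{j-1}=0,\ \ c\cdot u^j\le-1\}.$$
For $j=1,\dots,h$, Prover runs (B), with $\ell$ bounding the lengths of the inequalities of $C_j$ and of all inequalities $c\cdot v\ge0$ with $v$ a 0/1 vector.

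A query outside $C_j\cap V^*$ is answered by a violated inequality, and a repeated query gets its earlier answer. For any other query $c$, Prover challenges with a positive integer multiple of $c$. If Opponent returns $v$, the answer is the inequality given by $v$. If Opponent accepts, the run is abandoned.

Every answer given is correct for an empty polyhedron. So the run takes polynomial time, and it ends in one of two ways.

- Opponent accepts some $c\in C_j$. Then $(*)$ gives $0\le-\lambda_j/2$, so $\lambda_j=0$ on $R$.
- The algorithm declares emptiness. Its answers are also correct for $C_j\cap V^*$, with the present $V$. So $C_j\cap V^*=\emptyset$.

Both conclusions persist in later rounds.

(3) *Prover has won.* Suppose that at the end some $x\in R$ lies outside $\mathrm{conv}\,V$. All first coordinates are 1, so $x$ is outside the cone generated by $V$. Hence $c\cdot x<0$ for some $c\in V^*$. We may take $c$ on an extreme ray of the intersection of $V^*$ with an orthant. By Cramer's rule we may then take $c$ integral, with $\|c\|_\infty\le N$.

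Since $y^{h+1}=0$ and $c\cdot x\ne0$, by $(*)$ there is a least $j$ with $c\cdot u^j\ne0$. If $c\cdot u^j\ge1$, then $(*)$ gives $c\cdot x\ge0$. So $c\cdot u^j\le-1$, and $c\in C_j\cap V^*$. By (2), $\lambda_j=0$ on $R$. Now $(*)$ gives $c\cdot x=0$, a contradiction. □

**3.5 Theorem.** For each regular language $L$ there is a polynomial-time algorithm which, given a valid $L$-formula $\Phi$, produces a proof of $\Phi$ in $FP^s(L)$.

*Proof.* Fix the strategy of Lemma 3.4. Pad it by splits with $c=0$, so that it always lasts $T$ rounds, with $T$ polynomial in $k$.

Code an answer of Opponent by $(a,b)\in\{0,1\}\times\{0,1\}^n$. If $a=1$, it adds $c\cdot x\ge0$. If $a=0$ and the move is a split, it adds $-c\cdot x\ge0$. If $a=0$ and the move is a challenge, it adds $v(b)$ to $V$ and the trivial inequality $0\cdot x\ge0$ to the list. This last answer is legal only if $c\cdot v(b)<0$.

From a string $s$ of $t$ answers one computes in polynomial time whether it is legal, the listed vectors $c^1(s),\dots,c^t(s)$, and the next move. For illegal strings we use default values. Put
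$$\Theta_t(s)=\bigwedge_{i\le t}\langle c^i(s)\cdot x\rangle,\qquad S_t(s)=[s\text{ is illegal}]\vee\big(\Theta_t(s)^\circ\to\Phi\big).$$
Here $\Theta^\circ$ is $\Delta\Theta$ if $\Delta$ is definable. Otherwise it is $\Theta^{[d]}$, for one $d$ chosen below. We derive $\forall s\,S_t$ for $t=T,T-1,\dots,0$.

(1) *The formula $\forall s\,S_T$ is an $L$-tautology.* Let $s$ be legal, with final position $(R,V)$. Then $R\subseteq\mathrm{conv}\,V$, and $V$ consists of vectors $v(b)$. Since $\Phi$ is valid, it is true on $R$. This settles the case of $\Delta$.

In the other case, $\Phi$ has Lipschitz constant $2^{O(m)}$, where $m$ is its size. Also $1-\Theta_T=\min(1,w)$, with $w$ as in Lemma 2.4(3). That lemma gives a polynomial $d$, independent of $s$, such that $1-\Phi\le2^d(1-\Theta_T)$ everywhere. This is the claim.

(2) *From $t+1$ to $t$.* By (P2), from $\forall s,a,b\ S_{t+1}(s,a,b)$ we obtain
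$$\forall s,b\ S_{t+1}(s,0,b),\qquad\forall s\ S_{t+1}(s,0,0^n),\qquad\forall s\ S_{t+1}(s,1,0^n).$$
Let $c(s)$ be the vector named next, and put $\Psi(s)=S_t(s)\vee[\text{the next move is a split}]$.

If the next move is a challenge and $c\cdot v(b)<0$, then $S_{t+1}(s,0,b)$ and $S_t(s)$ have the same value. So (P1) gives the premise of Lemma 3.2, and we obtain
$$\forall s\ \big(\Psi(s)\vee\langle c(s)\cdot x\rangle\big).$$
Now take a legal $s$ and any evaluation of the atoms.

- If $c\cdot x\ge0$, then $S_t(s)$ has the value of $S_{t+1}(s,1,0^n)$.
- If $c\cdot x<0$ and the move is a split, it has the value of $S_{t+1}(s,0,0^n)$.
- If $c\cdot x<0$ and the move is a challenge, it is true whenever $\Psi(s)\vee\langle c\cdot x\rangle$ is.

Hence (P1) gives $\forall s\,S_t$.

Finally, $S_0$ is equivalent to $\Phi$. Each of the $T$ stages is written down in polynomial time. □

**3.6 Corollary.** Let $L$ be $RPL$, or let $L$ define $\Delta$. Suppose that $\Phi$ has value at least $r$, with $r$ rational, under every probability which is a model of a finite fuzzy theory with rational degrees. Then a derivation of $\bar r\to\Phi$ from that theory in $FP^s(L)$ can be produced in polynomial time.

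*Proof.* Let $\Gamma$ be the conjunction of the axioms of the theory, each written as an implication from its degree. Then $\Gamma^\circ\to(\bar r\to\Phi)$ is valid, by Lemma 2.4(2) in the case of $RPL$. Prove it by Theorem 3.5, derive $\Gamma^\circ$ from the theory, and apply modus ponens. □

**3.7 Remarks.** The algorithm does not decide validity. The assumption that $\Phi$ is valid is used once, to know that $\forall s\,S_T$ is a tautology.

Only two kinds of substitution occur. A fresh variable is replaced by $true$ or $false$, or an event $z$ is narrowed to $z\wedge p$ or $z\wedge\neg p$.

## 4 Comparison with classical logic

For $L=RPL$ we now replace the tautologies used in Section 3 by actual proofs. No outer steps are allowed in this section.

**4.1 Lemma.** From an $RPL$-tautology $\Theta$ one can compute in polynomial time a classical tautology $\tau$ such that any $EF$-proof of $\tau$ can be turned in polynomial time into an $FP^s$-proof of $\Theta$.

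*Proof.* (1) *A linear system.* List the $RPL$-subformulas of $\Theta$ as $y_0=\bar1,y_1,\dots,y_m=\Theta$. For each constant $a/D$, include also the constants $2^i/D\le1$ and the partial sums of these which lead to $a/D$ and to $D/D$. The values of all constants are then determined by equations of the forms $y=y'+y''$, $y=0$ and $y=1$.

Take these equations, the bounds $0\le y_i\le1$, the equations for negations, and $y_i\le1-y_j+y_l$ for each implication $y_i=(y_j\to y_l)$. For each implication, let a bit $r_i$ select one further inequality:

- $y_i\ge1$, which follows from $H_i(1):=y_j\to y_l$;
- $y_i\ge1-y_j+y_l$, which follows from $H_i(0):=y_l\to y_j$.

Write all these inequalities, selected or not, as $\ell_1\cdot y\ge0,\dots,\ell_J\cdot y\ge0$. The $\ell_j$ are integer vectors with $\|\ell_j\|_1\le4$.

For each $r$, any solution of the selected system is an evaluation, so it has $y_m=1$. By Farkas' lemma, some positive integer multiple of the form $y_m-y_0$ is a nonnegative integer combination of the selected forms. This also holds if the system has no solution, since it contains $y_m\ge0$. Adding a multiple of $y_0-y_m$, we get
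$$y_m-y_0=\sum_j\mu_j\,\ell_j\cdot y,\qquad\mu_j\in\mathbb N,$$
with $\mu_j=0$ for unselected inequalities. By linear programming, the $\mu_j$ are computable from $r$ in polynomial time.

(2) *The tautology.* Evaluate $\sum_j\mu_j\ell_j$ by Horner's rule. This gives a sequence of integer vectors starting from $0$. Each step, on a schedule independent of $r$, either doubles the vector or adds $\ell_j$ times a binary digit of $\mu_j$.

After digit $t$ the vector is $\sum_j\lfloor\mu_j/2^t\rfloor\ell_j$. It differs from $2^{-t}$ times the final vector by at most $4J$ in each coordinate. So all coordinates in the sequence lie in $[-B,B]$, where $B=14J$.

Take circuits in $r$ which compute the digits and, for each vector $c$ of the sequence, the bits $[c_i=\gamma]$ for $|\gamma|\le B$. Let $\tau(r)$ say that each coordinate has exactly one value, that the sequence starts, proceeds and ends as described, and that unselected inequalities have zero digits.

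(3) *Arithmetic.* Assume for now the hypotheses $\hat r_i\vee\neg\hat r_i$ and
$$H=\bigwedge_i\big((\hat r_i\wedge H_i(1))\vee(\neg\hat r_i\wedge H_i(0))\big).$$
Elementary steps show that every formula built from the $\hat r_i$ is two-valued. So the $EF$-proof translates into a derivation of $\tau(\hat r)$. Each selected inequality follows by elementary steps or by bookkeeping axioms.

A *formal code* is a sequence of formulas $a_i$, equal to $\bar1$ below and to $\bar0$ above a polynomial range, for which all $a_{i-1}\vee\neg a_i$ have been derived. Any finite block of values satisfying these conditions is part of the code of a real number. Each entry in the operations of 2.5 depends on a bounded block. Hence elementary steps show that these operations yield formal codes, and they prove entry by entry
$$(a+u)+u'=(a+u')+u,\qquad(a+u)+\neg u=a+1,\qquad2(a+u)=(2a+u)+u.$$
In the same way they prove $a+\ell_j\cdot y\ge a$ from $\langle\ell_j\cdot y\rangle$.

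For a vector $c$ of the sequence, let $A_{-1}(c)$ be the code of $0$, and define entry by entry
$$A_i(c)=\bigvee_{|\gamma|\le B}\big([c_i=\gamma]\wedge(A_{i-1}(c)+\gamma y_i)\big).$$
Here $\gamma y_i$ is added by $|\gamma|$ additions or subtractions. Argue by induction on $i$, distinguishing cases on $c_i$ and using the three identities. This shows that the $A_i(c)$ are formal codes and that, for a step from $c$ to $c'$,
$$A_i(c')=2A_i(c)\qquad\text{or}\qquad A_i(c')=A_i(c)+\sum_{h\le i}\ell_hy_h.$$
The first equation is for a doubling. In the second, $\ell$ is $\ell_j$ or $0$, according to a case distinction on the digit. The cases on $c_i$ are closed before $i$ is increased, so the derivation is short.

Along the sequence we now obtain $A_m(c)\ge0$, which says that its entry of index $-1$ is true. For the last vector, $A_m(c)$ is the code of $y_m-1$, and that entry is $\Theta$.

(4) *Removing the hypotheses.* Apply deduction to $H$ and carry the disjunct $G(r)$. Since $G(r)\vee\hat r_i\vee\neg\hat r_i$ has a short proof, we get $\forall r\,(H^{[d]}\to\Theta)$ for a polynomial $d$.

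Substitute $true$ and $false$ for the last parameter $r_i$, and simplify by replacement. Under the remaining guard we get $(H'\wedge H_i(1))^{[d]}\to\Theta$ and $(H'\wedge H_i(0))^{[d]}\to\Theta$, where $H'$ is the rest of $H$. Proof by cases on the theorem $H_i(1)\vee H_i(0)$ gives $H'^{[d]}\to\Theta$. Each such elimination adds polynomially many lines. After the last one we have $\Theta$. □

**4.2 Theorem.** $FP^s$ is polynomially bounded if and only if $EF$ is polynomially bounded.

*Proof.* Suppose that $EF$ is polynomially bounded. Take the proof given by Theorem 3.5 and prove its tautologies by Lemma 4.1.

Conversely, let $\tau$ be a classical tautology, and take a short $FP^s$-proof of $f_\tau$. Let $D$ be the product of the denominators of its constants. Give each atom $f_\varphi$ the classical truth value of $\varphi$. For each formula of the proof, $D$ times its value is then an integer. A short Boolean circuit computes it by additions, subtractions and comparisons.

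Translate a line into the statement that this integer equals $D$. The axioms and modus ponens become basic properties of binary addition and order, which have short $EF$-proofs. The rule (Sub) becomes classical substitution, which $EF$ polynomially simulates [Krajíček and Pudlák, 1989]. The last line yields $\tau$. □

## 5 The rule is needed

**5.1 Example.** Let $\omega$ be $p_0\vee\dots\vee p_n$, where $n\ge4$. With $i,j$ ranging over $1,\dots,n$, put
$$B_n:=\forall s\ \Big(\bigoplus_i(s_i\wedge f_{p_i})\to\Big(f_\omega\oplus\bigoplus_{i<j}(s_i\wedge s_j\wedge f_{p_i\wedge p_j})\Big)\Big).$$
This $RPL$-formula has size $O(n^2)$. It states Bonferroni's inequality for the events selected by $s$. We show that it has a short proof in $FP^s$.

First let every $s_i$ be 1, and put $U_i=p_1\vee\dots\vee p_i$. The inequality follows by induction from
$$f_{U_{i-1}}\oplus f_{p_i}=f_{U_i}\oplus f_{U_{i-1}\wedge p_i},\qquad f_{U_{i-1}\wedge p_i}\le\bigoplus_{h<i}f_{p_h\wedge p_i},$$
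together with $f_{U_n}\le f_\omega$.

Now introduce the parameters one at a time. The formula already proved covers the case $s_i=1$. Its instance with $false$ for $p_i$ covers the case $s_i=0$, because the terms containing $p_i$ in the two sums vanish and the new disjunction implies $\omega$. The guard covers the remaining case. Proof by cases completes the step.

For the lower bound we attach a real unknown $X_\varphi$ to each crisp formula. For $a\subseteq\{1,\dots,n\}$ put
$$E_a=X_\omega-\sum_{i\in a}X_{p_i}+\sum_{i<j\text{ in }a}X_{p_i\wedge p_j}.$$

**5.2 Lemma.** Let $\Lambda$ be a set of fewer than $1.5^n-1$ non-strict linear inequalities, each true under every classical valuation which makes $p_0$ true. Then $\Lambda$ has a solution with $E_a<0$ for some $a$.

*Proof.* Otherwise, by Farkas' lemma, each $E_a$ is a nonnegative combination of $1$ and the affine forms of $\Lambda$. Evaluate at the valuation whose true variables are $p_0$ and the $p_i$ with $i\in b$. There $E_a$ equals $(|a\cap b|-1)(|a\cap b|-2)/2$, which is 1 if $a\cap b=\emptyset$ and 0 if $|a\cap b|=1$.

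For each form, the pairs $(a,b)$ at which it contributes positively make up a rectangle. These $|\Lambda|+1$ rectangles cover the $3^n$ disjoint pairs and contain no pair with $|a\cap b|=1$. Such a rectangle contains at most $2^n$ disjoint pairs [Kaibel and Weltge, 2015]. This contradicts the bound on $|\Lambda|$. □

**5.3 Theorem.** Let $L$ be any language. Add to $FP(L)$ the axioms $f_\tau$ for all classical tautologies $\tau$, and all substitution instances of finitely many valid $L$-formulas. Every proof of $B_n$ in this calculus has $\Omega(1.5^n)$ lines. If $d$ applications of (Sub) are allowed, it has $\Omega(1.5^n/2^d)$ lines.

*Proof.* Take a proof with $m$ lines and without (Sub). For each axiom $f_\tau$ in it, put $X_\tau=1$ into $\Lambda$.

Every other axiom is an $L$-tautology or has the form $\Xi^\sigma$. Here $\sigma$ is a substitution and $\Xi$ belongs to a fixed finite list of valid formulas. Let $\gamma$ range over the complete conjunctions of the variables of $\Xi$, and put into $\Lambda$
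$$X_{\gamma^\sigma}\ge0,\qquad\sum_\gamma X_{\gamma^\sigma}=1,\qquad X_{\beta^\sigma}=\sum_{\gamma\models\beta}X_{\gamma^\sigma}\quad\text{for each atom }f_\beta\text{ of }\Xi.$$
These boundedly many conditions hold for all probabilities, and any solution of them makes $\Xi^\sigma$ true. Add the bounds $0\le X_\varphi\le1$ for the atoms of $B_n$. Then $|\Lambda|=O(m+n^2)$. Every solution of $\Lambda$, with unmentioned unknowns set to 0, is an evaluation making all lines true.

If $|\Lambda|<1.5^n-1$, take $X$ and $a$ from Lemma 5.2. Let $Y$ be the classical valuation whose true variables are the $s_i$ with $i\in a$. Then $X'=\frac1nX+(1-\frac1n)Y$ solves $\Lambda$.

Under $X'$ the guard of $B_n$ is not true, and $\hat s$ is the indicator of $a$. The antecedent has value $\frac1n\sum_{i\in a}X_{p_i}\le1$. Since $E_a<0$, the consequent has a smaller value. So $B_n$ is not true, a contradiction.

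The first application of (Sub) in a proof can be removed by repeating the preceding lines under the substitution. This at most doubles the number of lines, which gives the last claim. □

## 6 Extensions

### (a) Conditional probability and independence

Theorem 3.5 applies as it stands to the language with product, and to the language with product implication used in [Godo, Esteva and Hájek, 2000]. In these languages the rule matters even for ordinary knowledge bases. By an *independence statement* we mean a formula $f_{\xi\wedge\xi'}\leftrightarrow(f_\xi\otimes f_{\xi'})$.

**6.1 Theorem.** Let $L$ contain $\otimes$. There are theories $T_n$ of polynomial size, consisting of probability bounds and independence statements, each entailing a bound on the probability of one event whose derivation needs $\Omega(1.5^n/n^2)$ lines in any calculus of Theorem 5.3 without (Sub). If $L$ also defines $\Delta$, the bound has a short derivation in $FP^s(L)$.

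*Proof.* Take new variables $q_0,\dots,q_n,z$ and put $\theta=1/(2n+2)$. Let $\pi_{0j}=p_j$, and let $\pi_{ij}=p_i\wedge p_j$ for $1\le i<j$. Put
$$\alpha=\bigvee_{j\ge1}(q_0\wedge q_j\wedge\pi_{0j}),\qquad\beta=\bigvee_{1\le i<j}(q_i\wedge q_j\wedge\pi_{ij}).$$
The theory $T_n$ says:

- $P(q_0)=\theta$, each $P(q_i)\le\theta$, and the conjunction of any three distinct $q_i$ has probability 0;
- for $i<j$, the event $q_i$ is independent of $q_j$, and $q_i\wedge q_j$ is independent of $\pi_{ij}$;
- $P(\beta\wedge z)=0$ and $P(\beta\vee z)=1/2$.

In a model write $P(q_i)=a_i\theta$. Then
$$P(\alpha)-P(\beta)=\theta^2\Big(\sum_{j\ge1}a_jP(p_j)-\sum_{1\le i<j}a_ia_jP(p_i\wedge p_j)\Big)\le\theta^2.$$
Indeed, the bracket is affine in each $a_i\in[0,1]$, and for 0/1 values it is at most 1 by Bonferroni's inequality. So $T_n$ entails $P(\alpha\vee z)\le1/2+\theta^2$. Corollary 3.6 gives the short derivation.

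Now take a derivation with $m$ lines and without (Sub), and form $\Lambda$ from its logical axioms as in Theorem 5.3. Let $W$ be the set of valuations of $q_0,\dots,q_n,z$ with at most two true variables, regarded as substitutions. Let $\Lambda'$ contain the instances of $\Lambda$ under all $w\in W$, the equation $X_\omega=1$, and the bounds $0\le X_{\pi_{ij}}\le1$.

For an event $\xi$ of $T_n$ or of the conclusion, $\xi^w$ is equivalent to $true$, to $false$ or to some $\pi_{ij}$. Add the corresponding equations for $X_{\xi^w}$. Then $|\Lambda'|=O(mn^2+n^5)$. If $|\Lambda'|<1.5^n-1$, take $X$ and $a$ from Lemma 5.2.

Define a distribution $\mu$ on $W$, naming each valuation by its true variables. For distinct $i,j\in a\cup\{0\}$, give $\{q_i,q_j\}$ weight $\theta^2$. For $i\in a\cup\{0\}$, give $\{q_i\}$ weight $\theta-|a|\theta^2$. Give $\{z\}$ weight $\frac12-\theta^2\sum_{i<j\text{ in }a}X_{\pi_{ij}}$. These weights are nonnegative and sum to at most 1. Give the remainder to $\emptyset$.

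The evaluation $X'_\varphi=\sum_w\mu(w)X_{\varphi^w}$ satisfies $\Lambda$ by averaging, and it satisfies $T_n$ by the choice of weights. But $X'_{\alpha\vee z}=\frac12+\theta^2(1-E_a)>\frac12+\theta^2$, a contradiction. □

### (b) Belief functions

In [Godo, Hájek and Esteva, 2003] the crisp formulas are those of the modal logic S5, and the degree of belief in $\varphi$ is $f_{\Box\varphi}$. Let $FB^s(L)$ be $FP^s(L)$ over these crisp formulas, with $f_\psi$ available once $\psi$ has been proved in S5. The S5-proofs count towards the size.

**6.2 Theorem.** Let $L$ be regular, and let $\Phi$ be an $L$-formula in atoms $f_{\Box\varphi_1},\dots,f_{\Box\varphi_k}$, with the $\varphi_l$ classical. If $\Phi$ is true for all belief functions, then a proof of it in $FB^s(L)$ can be produced in polynomial time.

*Proof.* Take $k$ copies $p^1,\dots,p^k$ of the variables $p_1,\dots,p_n$. Under any probability, the map $\varphi\mapsto P(\bigwedge_j\varphi(p^j))$ is the belief function of the random set $\{p^1,\dots,p^k\}$. So replacing each $\Box\varphi_l$ by $\bigwedge_j\varphi_l(p^j)$ turns $\Phi$ into a valid formula $\Phi'$. Prove $\Phi'$ by Theorem 3.5.

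For each $j$ we define a possible world $w^j$ which falsifies $\varphi_j$ if any possible world does:
$$\chi^j_0=\varphi_j\to\Box\varphi_j,\qquad w^j_i=\Diamond(\chi^j_{i-1}\wedge p_i),\qquad\chi^j_i=\chi^j_{i-1}\wedge(p_i\leftrightarrow w^j_i).$$
The formulas $\Diamond\chi^j_0$ and $\Diamond\chi^j_{i-1}\to\Diamond\chi^j_i$ are instances of two fixed theorems of S5. Hence $\Diamond\chi^j_n$ has a short proof. By replacement, so has $\chi^j_n\to(\varphi_l\leftrightarrow\varphi_l(w^j))$.

It follows that $\chi^j_n$ provably implies both $\Box\varphi_l\to\varphi_l(w^j)$ and $\varphi_j(w^j)\to\Box\varphi_j$. These are Boolean combinations of formulas beginning with a modality. For such a combination $\rho$, the formula $\Diamond\rho\to\rho$ has a short S5-proof. So both implications have short proofs, and we get
$$\Box\varphi_l\leftrightarrow\bigwedge_j\varphi_l(w^j).$$
Substitute $w^j$ for $p^j$ in $\Phi'$. Now (FP2) and one outer step give $\Phi$. In the Lipschitz case this step uses the tautology $\Gamma^{[d]}\to(\Phi'(w)\to\Phi)$, where $\Gamma$ states the equivalences of corresponding atoms and $2^d$ bounds the Lipschitz constant of $\Phi$. □

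## 7 Conclusions and open problems

Once theorems may be reused by substitution, the four schemes of $FP$ reduce probabilistic reasoning to propositional fuzzy reasoning in polynomial time. This holds in every regular language, with subformulas shared. Without the rule, no finite stock of valid schemes achieves it. Thus $FP$ is provably not polynomially bounded, while the same question for $FP^s$ is equivalent to the open question for Extended Frege.

We have not settled the following points:

- whether Theorem 3.5 remains true when formulas are written out without sharing;
- whether Theorem 4.2 can be sharpened to a mutual polynomial simulation for individual formulas, under the translation given by small models;
- whether regularity can be dropped, for example for continuous connectives that are not Lipschitz.
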